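\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\BR}{\mathcal{BR}_\phi}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Bayes Regret Bound for K-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K-learning explores an unknown episodic environment by following a Boltzmann policy over optimistic soft values. O'Donoghue bounded its Bayes regret by $\tilde O(L\sqrt{SAT})$, for horizon $L$, $S$ states, $A$ actions and $T$ timesteps. We give a short, self-contained proof of this bound, with the same constant and for both ways of choosing the temperature. One application of Jensen's inequality replaces the Gaussian--Dirichlet dominance theorem. One telescoping identity and its derivative replace the occupancy measures, the dual program and the saddle-point argument. Like the original proof, ours uses a sub-Gaussian bound on the reward posteriors. We show that this bound has to be counted among the hypotheses, because the theorem is false without it.
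\end{abstract}

\section{Introduction and related work}

A reinforcement learning agent has to gather information about its environment while it collects reward. When the environment is drawn from a known prior, the expected cost of doing so is the Bayes regret. K-learning \cite{klearning} controls this cost with two changes to dynamic programming: it adds a count-based bonus to the rewards, and it replaces the maximum over actions by a soft-max. A single temperature governs both, and it is either scheduled or optimized in each episode.

The algorithm is simple, but its analysis in \cite{klearning} has three substantial parts. First, optimism is derived from the Gaussian--Dirichlet dominance theorem of Osband and Van Roy \cite{dominance}, whose proof is a long case analysis of the crossings of Beta and Gaussian densities. Second, the regret is unrolled through a recursion and rewritten in terms of occupancy measures. Third, the optimized temperature is handled by deriving the dual of a convex program and using a saddle point, with strong duality assumed. The closest later work keeps these tools. The policy-based treatment in \cite{ersac} takes optimism and strong duality as assumptions. The variational framework of \cite{vapor} is built on occupancy measures and treats unknown transitions by the same dominance theorem.

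We show that the dominance theorem, occupancy measures and duality can all be dispensed with. Several of our ingredients have precedents. The plan of proving optimism and then summing bonuses is that of \cite{klearning}, and our induction is a normalized form of its Bellman inequality for cumulant generating functions. The identity that we telescope is the soft-max consistency equation of Nachum et al.\ \cite{pcl}. The temperature derivative of the value of a fixed policy appears in \cite{ersac}. Sub-Gaussianity of Beta and Dirichlet variables is known with better constants than we need \cite{elder,marchal}, and a sharper exponential bound is proved in \cite{perrault}, which also recalls the use of Gamma variables for tail bounds. For that step we contribute only a brief derivation of the inequality that K-learning requires.

\subsection{Summary of main results}
\begin{itemize}
\item We prove the regret bound of \cite[Theorem 1]{klearning} for both temperature rules. The whole proof is Appendix~\ref{s-proof}, and it uses only textbook facts.
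\item We do not need two conditions that the original proof adds along the way, namely strong duality and a lower bound on the Dirichlet pseudo-counts. For the optimized temperature the leading constant improves from $2$ to $\sqrt2$.
\item The original proof treats its posterior sub-Gaussian bound as a consequence of sub-Gaussian noise. It is not one, and without it the theorem fails on a two-armed bandit. We therefore state it as a hypothesis. We also show that, without it, the scheduled algorithm keeps the rate $\tilde O(L\sqrt{SAT})$ for each fixed positive noise parameter.
\end{itemize}

\section{Markov decision processes}

The environment has $S$ states, split into disjoint nonempty layers $\Sc_1,\ldots,\Sc_L$, and $A\ge2$ actions (with one action there is no regret). An episode starts at $s_1\sim\rho$ in $\Sc_1$. Taking action $a$ at $s\in\Sc_l$ gives a reward with mean $\mu(s,a)$ and, independently, a next state drawn from $P(\cdot\mid s,a)$ on $\Sc_{l+1}$. The law of the reward is known up to $\mu(s,a)$. The extra layer $\Sc_{L+1}$ is a single terminal state, at which all value functions are zero. Since a state determines its layer, we omit layer subscripts. For a function $f$ on states we write $Pf(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$. The optimal values satisfy
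\[
Q^\star=\mu+PV^\star,\qquad V^\star(s)=\max_a Q^\star(s,a).
\]
The expected return of a policy $\pi$ is $J^\pi$, and $J^\star=\E_{s\sim\rho}V^\star(s)$.

\subsection{Regret}
The pair $(\mu,P)$ is drawn from a prior $\phi$. Let $\Fc_t$ be the history before episode $t$, let $\E^t=\E(\,\cdot\mid\Fc_t)$, and let $n^t(s,a)$ be the number of visits to $(s,a)$ in that history. As in the proof in \cite{klearning}, we measure regret after a whole number $N$ of episodes, so $T=NL$. An agent playing $\pi^1,\ldots,\pi^N$ has Bayes regret
\[
\BR(T)=\E\sum_{t=1}^N\big(J^\star-J^{\pi^t}\big).
\]
When the episode is fixed we abbreviate $n=n^t$, $\bar\mu=\E^t\mu$ and $\bar P=\E^tP$. We write $x\vee1=\max(x,1)$.

\section{K-learning}

We first give the hypotheses, then recall the algorithm and state the bound. All proofs are in the appendices.

\begin{assumption}\label{ass}
(a) Under the prior, the means $\mu(s,a)\in[0,1]$ and the rows $P(\cdot\mid s,a)$ are mutually independent, and the rows are Dirichlet. The reward noise is additive and $\sigma$-sub-Gaussian.

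(b) The reward posteriors are correspondingly sub-Gaussian: for every episode $t$, pair $(s,a)$ and $\beta\ge0$,
\begin{equation}\label{e-subg}
\E^t\exp\big(\beta(\mu-\bar\mu)(s,a)\big)\le\exp\frac{\sigma^2\beta^2}{2(n(s,a)\vee1)}.
\end{equation}
\end{assumption}

Part (a) is the assumption printed in \cite{klearning}. Part (b) is the form in which sub-Gaussianity enters the proof there: it is the bound on $G^{\mu|t}_l$ displayed just after the definition of $\delta^t_l$. It holds, for instance, for Bernoulli rewards with Beta priors and $\sigma=1/2$, because $\mathrm{Beta}(p,q)$ is sub-Gaussian with variance proxy $1/(4(p+q+1))$ \cite{marchal}. We return to the role of (b) in Section~\ref{s-analysis}.

The likelihood of a history is a product of factors, each involving at most one mean or one row. Hence the means and rows remain mutually independent given $\Fc_t$. By conjugacy, the row at $(s,a)$ is then Dirichlet with parameters summing to at least $n(s,a)$.

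\subsection{Optimistic values and the Boltzmann policy}
Fix an episode and a temperature $\tau>0$. For $s\in\Sc_l$ put
\[
c(s,a)=\frac{\sigma^2+(L-l)^2}{2(n(s,a)\vee1)}.
\]
The K-values, their soft-max $W$ and the policy $\pi$ are computed backwards through the layers by
\begin{equation}\label{e-k}
K=\bar\mu+c/\tau+\bar PW,\qquad
W(s)=\tau\log\sum_a e^{K(s,a)/\tau},\qquad
\pi(s,a)=e^{(K(s,a)-W(s))/\tau}.
\end{equation}
We write $F(\tau)=\E_{s\sim\rho}W(s)$ for the optimistic value of the episode. All these quantities are smooth in $\tau$.

\subsection{Choosing the temperature}\label{s-temp}
In episode $t$, K-learning plays the policy \eqref{e-k} either at the \emph{scheduled} temperature
\begin{equation}\label{e-sched}
\tau_t=\sqrt{\frac{(\sigma^2+L^2)SA(1+\log t)}{4Lt\log A}}
\end{equation}
or at an \emph{optimized} temperature $\tau_t^\star$, which minimizes $F$. In \cite{klearning} the second rule is written as a joint minimization over $\tau$ and $K$, with the first equation of \eqref{e-k} relaxed to `$\ge$'. The recursion is monotone, so for fixed $\tau$ that program has value $F(\tau)$, and the two descriptions agree.

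By backward induction $W\ge0$, and so $W(s)\ge\tau\log A+\min_a c(s,a)/\tau$. Unless $\sigma=0$ and $L=1$, we have $c>0$ on the first layer. Then $F$ tends to infinity at both ends of $(0,\infty)$, so a minimizer exists and
\begin{equation}\label{e-stat}
F'(\tau_t^\star)=0.
\end{equation}
If $\sigma=0$ and $L=1$, the minimum is at $\tau=0$ and the optimized policy is greedy. In that case \eqref{e-subg} forces $\mu=\bar\mu$, so this policy has no regret.

\subsection{Regret analysis}\label{s-analysis}
\begin{theorem}\label{t-main}
Under Assumption~\ref{ass}, K-learning with either temperature rule satisfies
\[
\BR(T)\le2B,\qquad\text{where}\quad B=\sqrt{(\sigma^2+L^2)\,SAT\log A\,\big(1+\log(T/L)\big)}.
\]
With the optimized temperature it satisfies $\BR(T)\le\sqrt2\,B$.
\end{theorem}

A backward induction shows that $F(\tau)$ is at least the expected optimal return. The rest of the proof comes from eliminating $K$ in \eqref{e-k}, which gives, for \emph{every} action,
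\begin{equation}\label{e-path}
W(s)-\bar PW(s,a)=\bar\mu(s,a)+c(s,a)/\tau-\tau\log\pi(s,a).
\end{equation}
Summing \eqref{e-path} along an episode shows that $F(\tau)$ exceeds the agent's expected return by exactly $\tau H+U/\tau$, where $H$ is the total entropy of its actions and $U$ is the expected total of $c$. Summing the derivative of \eqref{e-path} shows that $F'(\tau)=H-U/\tau^2$. The optimized temperature therefore makes the two terms equal, which is the best possible balance between them. Finally, $H\le L\log A$, and $U$ is bounded by counting visits.

Part (b) of Assumption~\ref{ass} cannot be omitted. Under (a) alone, Proposition~\ref{p-false} gives a counterexample for both temperature rules, and Proposition~\ref{p-rate} gives a bound that remains true for the schedule. Neither is used in the proof of Theorem~\ref{t-main}.

\section{Conclusions}
The regret bound for K-learning needs only one exponential moment of the Dirichlet distribution, rather than a comparison valid for all increasing convex functions. It also needs only the first-order condition in one scalar variable, rather than the dual of the full program. Both facts take a few lines to prove. We have not determined what the optimized rule achieves under Assumption~\ref{ass}(a) alone when $\sigma$ is bounded away from zero, nor the best constant for the schedule in that setting.

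\begin{thebibliography}{9}
\bibitem{elder} S.~Elder. Bayesian adaptive data analysis guarantees from subgaussianity. arXiv:1611.00065, 2016.
\bibitem{marchal} O.~Marchal and J.~Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electronic Communications in Probability}, 22, 2017.
\bibitem{pcl} O.~Nachum, M.~Norouzi, K.~Xu, and D.~Schuurmans. Bridging the gap between value and policy based reinforcement learning. In \emph{NeurIPS}, 2017.
\bibitem{klearning} B.~O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. In \emph{NeurIPS}, 2021. arXiv:1807.09647.
\bibitem{ersac} B.~O'Donoghue. Efficient exploration via epistemic-risk-seeking policy optimization. In \emph{ICML}, 2023.
\bibitem{dominance} I.~Osband and B.~Van Roy. Gaussian-Dirichlet posterior dominance in sequential learning. arXiv:1702.04126, 2017.
\bibitem{perrault} P.~Perrault, D.~Belomestny, P.~M\'enard, \'E.~Moulines, A.~Naumov, D.~Tiapkin, and M.~Valko. A new bound on the cumulant generating function of Dirichlet processes. arXiv:2409.18621, 2024.
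\bibitem{vapor} J.~Tarbouriech, T.~Lattimore, and B.~O'Donoghue. Probabilistic inference in reinforcement learning done right. In \emph{NeurIPS}, 2023.
\bibitem{ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{t-main}}\label{s-proof}

Fix a history and a temperature, and let $(s_l,a_l)_{l\le L}$ be the episode obtained by playing the policy \eqref{e-k}. Define
\[
H=-\E^t\sum_{l=1}^L\log\pi(s_l,a_l),\qquad U=\E^t\sum_{l=1}^Lc(s_l,a_l).
\]
A distribution on $A$ actions has entropy at most $\log A$, so $0\le H\le L\log A$. We write $H_t$ and $U_t$ for these quantities at the temperature actually used in episode $t$. The lemmas cited below are proved in the subsections that follow.

\begin{proof}[Proof of Theorem~\ref{t-main}]
If episode $t$ is played at temperature $\tau$, then Lemmas~\ref{l-opt} and~\ref{l-tel} give
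\[
\E^t\big(J^\star-J^{\pi^t}\big)\le F(\tau)-\E^tJ^{\pi^t}=\tau H_t+U_t/\tau.
\]
By Lemma~\ref{l-count} and the tower property,
\[
\E\sum_{t=1}^NU_t\le C,\qquad\text{where}\quad C=\tfrac12(\sigma^2+L^2)SA(1+\log N)=\frac{B^2}{2T\log A}.
\]

\emph{Scheduled temperature.} Here $\tau_N=B/(2T\log A)$. Since $(1+\log t)/t$ is nonincreasing for $t\ge1$, we have $\tau_N\le\tau_t\le\tau_N\sqrt{N/t}$ for $t\le N$. Thus $\sum_t\tau_t\le2N\tau_N$, and
\[
\BR(T)\le2N\tau_NL\log A+C/\tau_N=B+B.
\]

\emph{Optimized temperature.} The case $\sigma=0$, $L=1$ was settled in Section~\ref{s-temp}. Otherwise \eqref{e-stat} and Lemma~\ref{l-tel} give $\tau_t^\star H_t=U_t/\tau_t^\star$, so the sum of these two terms is $2\sqrt{H_tU_t}$. By the Cauchy--Schwarz inequality,
\[
\BR(T)\le2\,\E\sum_{t=1}^N\sqrt{H_tU_t}\le2\sqrt{C\,T\log A}=\sqrt2\,B.\qedhere
\]
\end{proof}

\subsection{Proof of the Dirichlet lemma}
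\begin{lemma}\label{l-dir}
Let $p$ be Dirichlet with parameters $\alpha_i$, total $m=\sum_i\alpha_i>0$ and mean $\bar p=\alpha/m$. For any fixed vector $w$ with entries in $[0,D]$,
\[
\E\,e^{(p-\bar p)\cdot w}\le\exp\frac{D^2}{2(m\vee1)}.
\]
\end{lemma}
\begin{proof}
Put $u_i=D-w_i\in[0,D]$, so that $(p-\bar p)\cdot w=\bar p\cdot u-p\cdot u$. Let $G\sim\mathrm{Gamma}(m,1)$ be independent of $p$. By the usual construction of the Dirichlet distribution, the variables $Gp_i$ are independent with laws $\mathrm{Gamma}(\alpha_i,1)$. Since $\E G=m$, Jensen's inequality in $G$ gives
\[
\E\,e^{-p\cdot u}\le\E\,e^{-Gp\cdot u/m}=\prod_i(1+u_i/m)^{-\alpha_i}\le\exp\Big(-\bar p\cdot u+\frac{D^2}{2m}\Big),
\]
where the last step uses $\log(1+x)\ge x-x^2/2$ for $x\ge0$. This settles $m\ge1$. For $m<1$, the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\E\,e^{-p\cdot u}\le1-\bar p\cdot u+D^2/2\le\exp(-\bar p\cdot u+D^2/2)$.
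\end{proof}

\subsection{Proof of the optimism lemma}
\begin{lemma}\label{l-opt}
For every $\tau>0$ we have $\E^tJ^\star\le F(\tau)$.
\end{lemma}
\begin{proof}
Let $Z=e^{(V^\star-W)/\tau}$. By Jensen's inequality it suffices to show that $\E^tZ\le1$ at every state. This holds at the terminal state. Suppose that it holds on $\Sc_{l+1}$, and let $s\in\Sc_l$. At any pair $(s,a)$,
\[
Q^\star-K=\big[(\mu-\bar\mu)+(P-\bar P)V^\star-c/\tau\big]+\bar P(V^\star-W).
\]
The values of $V^\star$ on $\Sc_{l+1}$ lie in $[0,L-l]$ and depend only on the layers after $l$. Hence these values, the mean $\mu(s,a)$ and the row $P(\cdot\mid s,a)$ are three independent objects under the posterior. Condition on the values. By \eqref{e-subg} with $\beta=1/\tau$ and Lemma~\ref{l-dir} with $D=(L-l)/\tau$, the expectation of $\exp([\,\cdots]/\tau)$ is at most
\[
\exp\Big(\frac{\sigma^2}{2\tau^2(n\vee1)}+\frac{(L-l)^2}{2\tau^2(n\vee1)}-\frac{c}{\tau^2}\Big)=1.
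\]
Removing the conditioning and using convexity of the exponential, we obtain
\[
\E^te^{(Q^\star-K)/\tau}\le\E^te^{\bar P(V^\star-W)/\tau}\le\bar P\,\E^tZ\le1.
\]
Finally, $Z(s)=\max_a\pi(s,a)\,e^{(Q^\star-K)(s,a)/\tau}$ by \eqref{e-k}. Bounding the maximum by the sum gives $\E^tZ(s)\le\sum_a\pi(s,a)=1$.
\end{proof}

\subsection{Proof of the telescoping lemma}
\begin{lemma}\label{l-tel}
For every $\tau>0$,
\[
F(\tau)=\E^tJ^\pi+\tau H+U/\tau\qquad\text{and}\qquad F'(\tau)=H-U/\tau^2.
\]
\end{lemma}
\begin{proof}
The probability of a trajectory contains one transition factor from each layer. Under the posterior these factors are independent of each other and of $\mu$. Hence, given $\Fc_t$, the states and actions of the episode are generated by $\rho$, $\pi$ and $\bar P$, and $\E^tJ^\pi=\E^t\sum_l\bar\mu(s_l,a_l)$. In particular, for any $\Fc_t$-measurable function $f$ that vanishes at the terminal state,
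\[
\E^t\sum_{l=1}^L\big(f(s_l)-\bar Pf(s_l,a_l)\big)=\E^t\sum_{l=1}^L\big(f(s_l)-f(s_{l+1})\big)=\E_{s\sim\rho}f(s).
\]
Taking $f=W$ and using \eqref{e-path} gives the first identity. For the second, differentiate \eqref{e-path} in $\tau$, denoting the derivative by a dot:
\[
\dot W(s)-\bar P\dot W(s,a)=-\frac{c(s,a)}{\tau^2}-\log\pi(s,a)-\tau\frac{\dot\pi(s,a)}{\pi(s,a)}.
\]
The last term has mean zero when $a\sim\pi(s,\cdot)$, because $\sum_a\dot\pi(s,a)=0$. Now take $f=\dot W$.
\end{proof}

\subsection{Proof of the counting lemma}
\begin{lemma}\label{l-count}
Any $N$ episodes $(s^t_l,a^t_l)_{l\le L}$, $t=1,\ldots,N$, satisfy
\[
\sum_{t=1}^N\sum_{l=1}^L\frac1{n^t(s_l^t,a_l^t)\vee1}\le SA(1+\log N).
\]
\end{lemma}
\begin{proof}
A pair is visited at most once per episode. If it is visited $m\ge1$ times in all, it contributes
\[
1+\sum_{k=1}^{m-1}\frac1k\le1+\int_{1/2}^{m}\frac{dx}x=1+\log(2m)\le\log N+\frac{2m}N,
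\]
by convexity of $1/x$ and by $1+\log x\le x$. The final bound also holds for $m=0$. There are $NL$ visits in total, so the sum over all pairs is at most $SA\log N+2L$. Since $S\ge L$ and $A\ge2$, we have $2L\le SA$.
\end{proof}

\section{The role of the posterior sub-Gaussian bound}

This appendix is not part of the proof of Theorem~\ref{t-main}. It assumes only part (a) of Assumption~\ref{ass}. Of the four lemmas above, only Lemma~\ref{l-opt} uses part (b).

\subsection{A counterexample under part (a) alone}
\begin{proposition}\label{p-false}
Let $L=S=1$ and $A=2$. Let $\mu(1)=3/4$, let $\mu(2)$ be uniform on $\{0,1\}$, and let the noise be $\mathcal N(0,\sigma^2)$. There is an absolute constant $\kappa>0$ such that, for all $N\ge10$ and $0\le\sigma\le1/N$, both temperature rules have $\BR(N)\ge\kappa N$. This exceeds $2B=O(\sqrt{N\log N})$ for large $N$.
\end{proposition}
\begin{proof}
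Let $E$ be the event that action 2 is not played in the $N$ episodes. This event is independent of $\mu(2)$, and action 1 loses $1/4$ when $\mu(2)=1$. Hence $\BR(N)\ge N\,\Prob(E)/8$, and it suffices to bound $\Prob(E)$ below. Until action 2 is played we have $\bar\mu(2)=1/2$. Write $p_t=\pi^t(2)$ on such a history.

For the schedule, $1/(2t)\le\tau_t^2\le2(1+\log t)/t$. The bonuses lie between $0$ and $\sigma^2/(2\tau_t)\le1/8$, so $K(1)-K(2)\ge1/8$. Therefore
\[
\Prob(E)\ge\prod_{t=1}^N\big(1+e^{-1/(8\tau_t)}\big)^{-1}\ge\exp\Big(-\sum_{t=1}^\infty e^{-\sqrt{t/(128(1+\log t))}}\Big)>0.
\]

The optimized rule is greedy if $\sigma=0$, and then $p_t=0$. If $\sigma>0$, then \eqref{e-stat} and Lemma~\ref{l-tel} give
\[
3/4\le F(\tau_t^\star)=3/4-p_t/4+2\sqrt{H_tU_t}.
\]
Since $H_t\le\log2$ and $U_t\le\sigma^2/2$, we get $p_t\le5\sigma\le5/N$. Thus $\Prob(E)\ge(1-5/N)^N\ge2^{-10}$.
\end{proof}

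\subsection{A regret bound under part (a) alone}
\begin{proposition}\label{p-rate}
Under Assumption~\ref{ass}(a) with $\sigma>0$, K-learning with the schedule \eqref{e-sched} satisfies
\[
\BR(T)\le\Big(2+\frac{\gamma}{\log A}\Big)B,\qquad\text{where}\quad\gamma=4\log(2eSA)+\frac1{2\sigma^2}.
\]
For fixed $\sigma$ this is $\tilde O(L\sqrt{SAT})$.
\end{proposition}
\begin{proof}
Fix $t$, write $\tau=\tau_t$, and put
\[
\tilde\mu=\min\Big\{1,\ \bar\mu+\frac{\sigma^2}{2\tau(n\vee1)}\Big\},\qquad\Delta=\max_{s,a}(\mu-\tilde\mu)^+(s,a).
\]
The rewards $\tilde\mu$ are $\Fc_t$-measurable, lie in $[0,1]$, and satisfy $e^{(\tilde\mu-\bar\mu)/\tau}\le e^{\sigma^2/(2\tau^2(n\vee1))}$. So the proof of Lemma~\ref{l-opt} applies to the optimal values of $(\tilde\mu,P)$, with $K$ and $W$ unchanged. Replacing $\tilde\mu$ by $\mu$ raises any return by at most $L\Delta$, and hence $\E^tJ^\star\le F(\tau)+L\,\E^t\Delta$. The rest of the proof of Theorem~\ref{t-main} is unaffected, and it shows that $L\sum_t\tau_t\le B/\log A$. It therefore suffices to prove $\E\Delta\le\gamma\tau$.

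Draw the noise sequence of each pair in advance, let $X_k(s,a)$ be the sum of its first $k$ terms, and set
\[
Y=\max_{s,a}\,\sup_{k\ge1}\frac1k\Big(|X_k(s,a)|-\frac{\sigma^2}{4\tau}\Big)^+.
\]
For $y>0$ and either sign, $\exp(2y(\pm X_k-ky)/\sigma^2)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality \cite{ville}, such a process ever exceeds a level $x$ with probability at most $1/x$. A union bound gives $\Prob(Y>y)\le2SA\,e^{-y/(2\tau)}$, and so $\E Y\le2\tau\log(2eSA)$.

At a pair with $n\ge1$, the empirical mean reward $\hat\mu$ satisfies $|\mu-\hat\mu|\le\sigma^2/(4\tau n)+Y$. Applying $\E^t$ gives $|\bar\mu-\hat\mu|\le\sigma^2/(4\tau n)+\E^tY$. Together with $\mu\le1$, these bounds yield $(\mu-\tilde\mu)^+\le Y+\E^tY$. At a pair with $n=0$ we have $(\mu-\tilde\mu)^+\le(1-\sigma^2/(2\tau))^+\le\tau/(2\sigma^2)$. Hence $\E\Delta\le2\,\E Y+\tau/(2\sigma^2)\le\gamma\tau$.
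\end{proof}

\end{document}
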